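# Margins, Deadlines, and Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a suitably shrunken step size, AdaBoost comes within $\epsilon$ of the maximum margin on $m$ examples in $2\ln(m)/\epsilon^2$ rounds (Telgarsky, 2013). This manuscript determines how much better arbitrary step sizes can do, even when chosen with full knowledge of the instance. There is an explicit matrix on which the times $T_k$ needed to reach the accuracies $\epsilon_k=2^{-k}\ge m^{-1/5}$ below a fixed constant always satisfy $\sum_k\ln(m)/(\epsilon_k^2T_k)=O(1)$. Conversely, the exponential loss meets any deadlines for which this sum is at most $1/2$. So a run on this matrix attains the tuned rate at only boundedly many accuracies. The exponential tail is critical. Losses with tail $\exp(-z^\beta)$ and $\beta>1$ need $\ln(m)^\beta/\epsilon^{1+\beta}$ rounds for even one accuracy, which is tight for this class. For every $\beta<1$, there is a loss for which a single run, knowing neither $\epsilon$ nor the margin, attains $O(\ln(m)/\epsilon^2)$ at all small $\epsilon$.

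## 1. Introduction

Telgarsky (2013) showed that changing only the step size makes boosting approximately maximize margins. If the best margin is $\gamma$, the exponential loss with shrinkage $\epsilon/\gamma$ reaches margin $\gamma-\epsilon$ in $2\ln(m)/\epsilon^2$ rounds, as fast as methods designed for the purpose. This shrinkage is tuned to one accuracy. One may hope that a decreasing schedule, or a better line search, would serve every accuracy at once.

It cannot. Let $T(\epsilon)$ be the first round with margin at least $\gamma-\epsilon$, and suppose the loss decays like $\exp(-z^\beta)$ in the unnormalized margin $z$, where $\beta\ge1$. On one explicit matrix, every sequence of step sizes obeys
$$\sum_{\epsilon}\frac{\ln(m)^\beta}{\epsilon^{1+\beta}\,T(\epsilon)}=O(1),\tag{1.1}$$
where $\epsilon$ ranges over the powers of two between $m^{-1/5}$ and a constant. Like Kraft's inequality for code lengths, this condition is also sufficient, up to the constant, for a representative loss with each tail. Three regimes emerge.

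- **Exponential tails** ($\beta=1$), which include every loss considered by Telgarsky (2013). At half of these accuracies or more, a run loses a factor $\ln(1/\epsilon)$ against the tuned rate.
- **Lighter tails** ($\beta>1$). The exponent itself is worse. The probit loss needs $\Omega(\epsilon^{-3})$ rounds on a $15\times5$ matrix, whatever the step sizes.
- **Heavier tails** ($\beta<1$). The obstruction vanishes, and one run has the tuned rate at all small accuracies.

The intuition is that boosting does not recover wasted weight. A long step unbalances the example weights. The greedy rule then selects a weak learner which restores the balance quickly but has a poor margin. Its coefficient stays in the predictor, and must be diluted again for every later accuracy. A heavier tail makes the example weights less sensitive as the margins grow, which acts like gradually forgetting the early rounds.

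### 1.1. Outline

Section 2 defines the losses and the algorithm. Section 3 treats $\beta\ge1$, first for one accuracy and then for many, and gives the matching upper bound. Section 4 treats $\beta<1$. Open questions appear in Section 5, and the proofs are in the appendices.

### 1.2. Related Work

The closest upper bounds are those of Telgarsky (2013) and Freund, Grigas and Mazumder (2013). For the exponential loss and steps $\alpha_s$, the latter bound the margin gap after $t$ rounds by
$$\frac{\ln(m)+\frac12\sum_{s\le t}\alpha_s^2}{\sum_{s\le t}\alpha_s}.\tag{1.2}$$
They deduce $\sqrt{2\ln(m)/t}$ for a known horizon, and $O(\sqrt{\ln m}\,\ln(t)/\sqrt t)$ for a decreasing schedule. The main work below is to reverse (1.2), with long steps truncated, on one matrix and for all step sequences.

Two kinds of margin lower bound are known. Rudin, Daubechies and Schapire (2004) show that AdaBoost's own step size can miss the maximum margin. Klein and Young (1999) and Grønlund, Larsen and Mathiasen (2019) show that accuracy $\epsilon$ can require $\Omega(\ln(m)/\epsilon^2)$ distinct weak learners, provided this number is at most a small power of $m$. These sparsity bounds apply to every algorithm. They therefore cannot distinguish between losses, or between one accuracy and many. The lower bounds of Mukherjee, Rudin and Schapire (2013), which also use triangular instances, concern the risk.

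Nacson et al. (2019) study the tails $\exp(-z^\beta)$ for Euclidean gradient descent with a fixed step, and find the exponential tail to be the best. The ranking here is different. The smoothed margin in the upper bounds comes from Rudin, Schapire and Daubechies (2007) and, for general losses, Ji and Telgarsky (2021).

An unknown horizon is known to be costly for the last iterate of gradient descent (Kornowski and Shamir, 2026; Tsai et al., 2026). In those results the hard function is chosen after the schedule, whereas here the matrix comes first. In online learning, mirror descent with varying steps can have larger regret than dual averaging (Orabona and Pál, 2018). Section 4 can be read as imitating the decreasing learning rate of dual averaging (Nesterov, 2009) through the choice of a fixed loss.

## 2. Algorithms and Notation

As in Telgarsky (2013), an instance is a matrix $A\in[-1,1]^{m\times n}$ with $A_{ij}=-y_ih_j(x_i)$. Write $B:=-A$ and $L:=\ln m$, where $m\ge2$. The margin of $\lambda\ne0$ is
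$$\mathcal M(A\lambda):=\min_i\frac{(B\lambda)_i}{\|\lambda\|_1}.$$
Its maximum $\gamma$ is assumed positive. The empirical risk is $\mathcal L(A\lambda):=m^{-1}\sum_i\ell((A\lambda)_i)$.

The symbols $c,C,\epsilon_0$ denote positive constants depending only on the loss. The first two may change between occurrences.

### 2.1. The Families of Loss Functions

An example with unnormalized margin $z$ has weight $w(z):=\ell'(-z)$. The sensitivity of this weight is $\eta(z):=-w'(z)/w(z)$.

**Definition 2.1.** For $\beta>0$, let $\mathbb T_\beta$ contain the convex, continuously differentiable losses with $\ell'>0$ such that $w$ is continuously differentiable on $(0,\infty)$ and, for some $\kappa\ge1$,
$$\kappa^{-1}(1+z)^{\beta-1}\le\eta(z)\le\kappa(1+z)^{\beta-1}\qquad\text{for all }z>0.$$

The lower bounds hold for every member of a class. The upper bounds use the representative $\ell_\beta(x):=\exp(-\psi(-x))$, where
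$$\psi(z):=\begin{cases}z,&z\le0,\\(1+z/\beta)^\beta-1,&z\ge0.\end{cases}$$
In particular, $\ell_1=\exp$.

**Proposition 2.2.** The class $\mathbb T_1$ contains the class $\mathbb L$ of Telgarsky (2013), and hence the exponential and logistic losses. The class $\mathbb T_2$ contains the probit loss. Moreover $\ell_\beta\in\mathbb T_\beta$, and this loss has $0<\eta\le\psi'/\min\{1,\beta\}$ away from $z=0$.

### 2.2. Algorithm

The *score* of $b\in\mathbb R^m$ at margins $z\in\mathbb R^m$ is $\sum_iw(z_i)b_i$. Starting from $\lambda_0=0$, and writing $z_t:=B\lambda_t$, round $t$ proceeds as follows.

1. Choose $v_t\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ so that $b_t:=Bv_t$ has the largest score at $z_{t-1}$.
2. Choose any $\alpha_t\in[0,\infty)$, and set $\lambda_t:=\lambda_{t-1}+\alpha_tv_t$.

Any sequence obtained this way is a *run*. Ties may be broken arbitrarily. The steps may depend on all of $A$, and need not decrease the risk. A run is *positive* if it never selects a negated column.

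Let $S_t:=\sum_{s\le t}\alpha_s$, so that $\|\lambda_t\|_1\le S_t$. Let $\gamma_t\in[\gamma,1]$ be the score of $b_t$ divided by $\sum_iw(z_{t-1,i})$. Lastly, let $T(\epsilon)$ be the first $t$ with $\lambda_t\neq0$ and $\mathcal M(A\lambda_t)\ge\gamma-\epsilon$, or $\infty$ if there is none.

## 3. The Light-Tailed Case

Throughout this section, $\beta\ge1$ and $\ell\in\mathbb T_\beta$. Set
$$\theta:=\frac1{64},\qquad H_t:=(1+S_{t-1})^{\beta-1},\qquad D_t:=\theta S_t-\min_iz_{t,i}.$$
The hard instances have maximum margin equal or close to $\theta$, so $D_t$ measures the accumulated waste. The quantity $H_t$ is the order of $\eta$ at the typical margin in round $t$.

### 3.1. A Single Accuracy

**Theorem 3.1.** Let $m\ge15$ and $0<\epsilon\le\epsilon_0$ be given. There is a matrix with $m$ rows, $4+\lfloor\log_5(m/3)\rfloor$ columns and $\gamma=1/64$, depending only on $m$ and $\epsilon$, on which every run has
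$$T(\epsilon)\ge\frac{c\,L^\beta}{\epsilon^{1+\beta}}.$$

No relation between $m$ and $\epsilon$ is assumed. Thus even for the exponential loss, the theorem applies far outside the range of the sparsity bounds. Indeed, two columns of this matrix suffice for the maximum margin.

Both lower bounds begin with a smaller matrix, which is then padded.

**Definition 3.2.** A *core* is a matrix $B_0$ with entries in $[-1,1]$ and the following properties.

- Each column has a negative entry, and has mean in $[0,\theta]$.
- The best margin $\gamma_0$ of a convex combination of columns is positive.
- Each negated column is entrywise at most some convex combination of columns.

The padding forces every run to waste weight before it can touch the core.

**Lemma 3.3.** Let $B_0$ be a core with $M$ rows, and suppose $r:=\lfloor\log_5(m/(M+1))\rfloor\ge1$. Then $B_0$ extends to a matrix $B$, independent of $\ell$, with $m$ rows, $r$ new columns, and $\gamma_0\le\gamma\le\theta$, such that the following hold for every run on $B$.

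1. Deleting the rounds which select new columns leaves a positive run on $B_0$, called the *induced run*.
2. Suppose the run on $B$ has margin at least $\theta-\epsilon$, where $\epsilon\le\theta/2$, at a moment when the induced run has completed $t$ rounds. Then the induced run satisfies $cr+D_t\le\epsilon S_t$.

With $r$ of order $L$, the total step must therefore reach $S\approx L/\epsilon$. The core for Theorem 3.1 has two rows, and limits the useful steps to about $\epsilon S^{1-\beta}$ on average. Hence about $S^\beta/\epsilon$ rounds are needed.

### 3.2. Many Accuracies

**Theorem 3.4.** For every $m$ exceeding an absolute constant, there is a matrix with $m$ rows and $1/128\le\gamma\le1/64$, depending only on $m$, on which every run satisfies
$$\sum_{k\in\mathbb Z:\ m^{-1/5}\le2^{-k}\le\epsilon_0}\frac{2^{k(1+\beta)}L^\beta}{T(2^{-k})}\le C.$$

This requires a core which penalizes steps of every length at once.

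**Lemma 3.5.** For each power of two $f\ge64$, there is a core with $f^2$ rows and $\gamma_0\ge\theta(1-6/\sqrt f)$, independent of $\ell$, on which every positive run satisfies, for all $t$,
$$D_t\ge0\qquad\text{and}\qquad\sum_{s\le t}\min\{H_s\alpha_s^2,\alpha_s\}\le C(1+D_t).$$

For $\beta=1$, Lemmas 3.3 and 3.5 force the two terms in the numerator of (1.2). The good columns of the core are four-wise independent, so steps along them cannot cancel, and they spread the margins apart. A good column is selected only when most margins are close together. Any spread must therefore be undone by other columns, which have smaller means. Hardy's inequality then converts the two lemmas into Theorem 3.4.

The condition in that theorem is also sufficient.

**Theorem 3.6.** Let $\ell=\ell_\beta$. Let finitely or countably many accuracies $\epsilon_k\in(0,\gamma)$ and positive integers $T_k$ satisfy
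$$\sum_k\frac{L^\beta}{\epsilon_k^{1+\beta}T_k}\le\frac3{6^\beta}.$$
Then there are step sizes, depending only on $m$, $\beta$ and the pairs $(\epsilon_k,T_k)$, for which $T(\epsilon_k)\le T_k$ for every $k$.

### 3.3. Discussion

With a single deadline, Theorem 3.6 matches Theorem 3.1 in both $m$ and $\epsilon$. For $\beta=1$ it recovers the bound $2L/\epsilon^2$ of Telgarsky (2013), including the constant.

The sum in Theorem 3.4 has $\Theta(L)$ terms, which gives the following.

**Corollary 3.7.** For all large $m$, every run on the matrix of Theorem 3.4 has
$$T(\epsilon)\ge\frac{c\,L^{1+\beta}}{\epsilon^{1+\beta}}\ge\frac{c\,L^\beta\ln(1/\epsilon)}{\epsilon^{1+\beta}}$$
for at least half of the accuracies $\epsilon=2^{-k}$ in that sum.

Giving each term an equal share in Theorem 3.6 shows that this is tight. By contrast, restarting the tuned exponential-loss method for each successive power of two costs only $O(L/\epsilon^2)$ rounds in total. In the worst case, discarding the predictor and starting again beats every schedule and every line search.

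Every column of both hard matrices errs on some example. The quadratic, Wolfe, AdaBoost and optimal steps of Telgarsky (2013) are therefore all defined, and the lower bounds cover them under any sequence of shrinkage parameters.

## 4. The Heavy-Tailed Case

Now let $0<\beta<1$. The next step size is $\gamma_t$ divided by a bound on $\eta$, then shrunk by a factor $\nu_t$ which is read off the current risk. It uses neither $\gamma$ nor a target accuracy.

**Theorem 4.1.** Let $\ell=\ell_\beta$ with $0<\beta<1$, and take
$$u_t:=1+\max\{0,-\ln(m\mathcal L(A\lambda_{t-1}))\},\qquad\nu_t:=\frac L{L+u_t},\qquad\alpha_t:=\beta\,\nu_t\,\gamma_t\,u_t^{1/\beta-1}.$$
Then for every $\epsilon\in(0,1]$, it holds that $\mathcal M(A\lambda_t)\ge\gamma-\epsilon$ whenever
$$t\ge C\left(\frac L{\epsilon^2}+\frac{L^{1/\beta}}{\gamma^2}\right).$$

The second term does not depend on $\epsilon$. For example, take $\beta=1/2$ on the matrix of Theorem 3.4. A single run then has $T(\epsilon)=O(L/\epsilon^2)$ for all $\epsilon\le L^{-1/2}$. The sum of $L/(\epsilon^2T(\epsilon))$ over the accuracies in that theorem is thus $\Omega(\ln m)$. For every loss in $\mathbb L$ and all step sizes, it is $O(1)$. The obstruction in Section 3 therefore comes from the loss, and greedy coordinate descent on an unregularized risk can avoid it.

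## 5. Discussion

The hard instances use real-valued weak learners, as the margin rates of Telgarsky (2013) permit. Whether the same lower bounds hold for binary matrices is left open. The matrix of Theorem 3.4 also has exponentially many columns, although its best column can be found in polynomial time by sorting the weights. It would be interesting to know whether polynomially many columns suffice.

The upper bounds concern the representatives $\ell_\beta$. Other losses in the same class, such as the logistic and probit losses, may have a worse dependence on $m$ because of their behavior at negative margins.

Lastly, for the exponential loss, the constant in (1.1) has not been determined. Theorem 3.6 gives $1/2$ on the achievable side.

## A. Deferred Material from Section 2

**Proof of Proposition 2.2.** A loss in $\mathbb L$ is convex and twice continuously differentiable with $\ell'>0$. For $x\le0$, both $\ell'(x)$ and $\ell''(x)$ are within a constant factor of $e^x$. So $\eta$ lies between positive constants on $(0,\infty)$.

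The probit loss is $-\ln F(-x)$, where $F$ is the standard normal distribution function, which is log-concave. Here $w=F'/F$ and $\eta(z)=z+w(z)$. Since $w$ is continuous with $0<w<1$ on $[0,\infty)$, this is of order $1+z$.

For $\ell_\beta$, the weight $w=\psi'e^{-\psi}$ is positive and continuous. When $z<0$, $\eta=\psi'=1$. When $z>0$, put $u:=1+z/\beta$. Then
$$\psi'=u^{\beta-1},\qquad\eta=\psi'-\frac{\psi''}{\psi'}=u^{\beta-1}+\frac{1-\beta}{\beta u}.$$
As $1/u\le u^{\beta-1}$, the value $\eta$ lies between $\psi'$ and $\psi'/\beta$. In particular $w$ is decreasing, so $\ell_\beta$ is convex. ∎

The following notation describes one round with $\ell_\beta$, and serves both upper bounds. For $a\in[0,\alpha_t]$, let $z=z_{t-1}+ab_t$, and define
$$y:=-\ln\sum_ie^{-\psi(z_i)},\qquad p_i:=e^{y-\psi(z_i)},\qquad\Phi:=\psi^{-1}(y),\qquad e(a):=\frac{\sum_iw(z_i)b_{t,i}}{\sum_iw(z_i)}.$$
Then $p$ is a probability vector, $\Phi\le\min_iz_i$, and $e(0)=\gamma_t$. Write $y_t,\Phi_t$ for the values at $z_t$, so that $y_0=\Phi_0=-L$.

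**Lemma A.1.** As functions of $a$, both $y$ and $e$ are Lipschitz, and almost everywhere
$$y'=e(a)\sum_ip_i\psi'(z_i),\qquad e'(a)\ge-\frac{\max_i\psi'(z_i)}{\min\{1,\beta\}}.$$

**Proof.** The functions $\psi$ and $\ln w$ are locally Lipschitz. Differentiation gives $y'=\sum_ip_i\psi'(z_i)b_{t,i}$, and $p_i\psi'(z_i)$ is proportional to $w(z_i)$. This proves the identity.

Next, set $\eta(0):=1$. Almost everywhere, $e'=-\operatorname{Cov}(b_{t,i},\eta(z_i)b_{t,i})$, where $i$ has probability proportional to $w(z_i)$. By Cauchy–Schwarz, this covariance is at most $\max_i\eta(z_i)$. Now apply Proposition 2.2. ∎

## B. Deferred Material from Section 3

### B.1. Deferred Material from Section 3.1

**Proof of Lemma 3.3.** Order the rows as groups $1,\dots,r$, then one spare row, then the $M$ core rows. Put $N_k:=5^{r-k}(M+1)$. Group $k$ has $4N_k$ rows, except that group 1 also takes the $m-5^r(M+1)$ leftover rows. Thus exactly $N_k$ rows follow group $k$.

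Extend each core column by $1/2$ on all new rows. For $k=1,\dots,r$, define new column $k$ as follows.

| groups before $k$ | group $k$ | groups after $k$ | spare row | core rows |
|:-:|:-:|:-:|:-:|:-:|
| $1/2$ | $1$ | $0$ | $-1/(2r)$ | $0$ |

Convex combinations of core columns show $\gamma\ge\gamma_0$. Every column and every negated column has mean at most $\theta$ over the core rows, so $\gamma\le\theta$.

By Definition 3.2, each negated column of $B$ is entrywise at most a convex combination of extended core columns, and strictly smaller on group 1. Since weights are positive, no negated column is selected. The core columns agree off the core, and the new columns vanish on it. This proves the first claim.

For the second, use continuity to fix $\delta>0$ with $w(-\delta)<2w(\delta)$. A positive margin requires that some core column has been selected. Suppose the total step before the first such selection is at most $r\delta$. Until then, all unnormalized margins are at least $-\delta$.

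Fix $k$, and consider the first round which selects a core column or a new column with index above $k$. At the start of this round, the rows of group $k$ have margin $a_k$, the current coefficient of new column $k$. The selected column minus new column $k$ is $0$ on earlier groups, $-1/2$ on group $k$, and at most $1$ on each later row. This difference has nonnegative score, so
$$2N_kw(a_k)\le N_kw(-\delta)<2N_kw(\delta).$$
Hence $a_k>\delta$. This holds for every $k$, and coefficients never decrease, which contradicts the supposition.

The new columns therefore have total coefficient $\Lambda>r\delta$ at the moment in question. With $S_t$ and $D_t$ referring to the induced run, the margin condition on the core rows reads
$$\theta S_t-D_t\ge(\theta-\epsilon)(S_t+\Lambda).$$
Rearranging gives $\theta\delta r/2+D_t\le\epsilon S_t$. ∎

**Proof of Theorem 3.1.** Assume $\epsilon\le\theta/24$. The core has two rows, two *cheap* columns and two *costly* columns:
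$$\text{cheap: }\ \theta\begin{pmatrix}1\\1\end{pmatrix}\pm2\theta\begin{pmatrix}1\\-1\end{pmatrix},\qquad\text{costly: }\ (\theta-12\epsilon)\begin{pmatrix}1\\1\end{pmatrix}\pm4\theta\begin{pmatrix}1\\-1\end{pmatrix}.$$
Each negated column is dominated by the other column of its pair, and $\gamma_0=\theta$. Pad this core by Lemma 3.3. Then $\gamma=\theta$ and $r=\lfloor\log_5(m/3)\rfloor\ge cL$.

In the induced run, let $P_s$ be the total step on costly columns through round $s$, and write $z_s=(\bar z_s+x_s,\bar z_s-x_s)$. Then
$$\bar z_s=\theta S_s-12\epsilon P_s\ge\theta S_s/2,\qquad D_s=12\epsilon P_s+|x_s|.$$

Suppose round $s$ is cheap. Let $w_1,w_2$ be the weights at $z_{s-1}$, and put $u:=|w_1-w_2|/(w_1+w_2)$. Comparison with the better costly column gives
$$\theta+2\theta u\ge\theta-12\epsilon+4\theta u,$$
so $u\le6\epsilon/\theta\le1/4$. Since $w$ is nonincreasing,
$$\int_{\bar z_{s-1}}^{\bar z_{s-1}+|x_{s-1}|}\eta(z)\,dz\le\ln\frac{1+u}{1-u}\le3u.$$
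The integrand is at least $cH_s$. Therefore
$$|x_{s-1}|\le C\epsilon/H_s\qquad\text{for every cheap round }s.\tag{B.1}$$

Suppose $T(\epsilon)<\infty$. Let $t\le T(\epsilon)$ be the length of the induced run at that time, and put $S:=S_t$. Lemma 3.3 gives
$$S\ge cL/\epsilon,\qquad P_t\le S/12,\qquad|x_t|\le\epsilon S.$$

Let $s_0$ be the first round with $S_{s_0}>S/2$. The cheap rounds in $[s_0,t]$ have total step at least $S/2-P_t$. For each such round $s$, let $s'$ be the next cheap round up to $t$, or $t+1$ if there is none. Following $x$ from time $s-1$ to time $s'-1$ gives
$$2\theta\alpha_s\le|x_{s-1}|+|x_{s'-1}|+4\theta(P_{s'-1}-P_s).$$
Sum these inequalities and apply (B.1), using $H_{s_0}\ge1$ and $H_s\ge(S/2)^{\beta-1}$ for $s>s_0$. The result is
$$\frac{\theta S}2\le\theta S-6\theta P_t\le\epsilon S+C\epsilon+Ct\epsilon S^{1-\beta}.$$
If $\epsilon_0$ is small enough, then $S\ge1$ and $\epsilon S+C\epsilon\le\theta S/4$. Hence $t\ge cS^\beta/\epsilon\ge cL^\beta/\epsilon^{1+\beta}$. ∎

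### B.2. Deferred Material from Section 3.2

The second core uses the standard four-wise independent signs obtained from BCH codes (Alon, Babai and Itai, 1986). Let $\mathbb F$ be the field with $f$ elements, and let $\operatorname{Tr}$ be its trace to $\mathbb F_2$. For $i=(i_1,i_2)\in\mathbb F^2$, $j\in\mathbb F\setminus\{0\}$, and real coefficients $\mu_j$, set
$$\xi_j(i):=(-1)^{\operatorname{Tr}(i_1j+i_2j^3)},\qquad X_\mu:=\sum_j\mu_j\xi_j.$$
Probabilities and expectations refer to a uniformly random row $i$.

**Lemma B.1.** Let $f\ge64$. For every $\mu$ and every real $u$, the following hold.

1. $\mathbb EX_\mu=0$ and $\mathbb EX_\mu^2=\|\mu\|_2^2$.
2. $\Pr\big[|X_\mu-u|\ge\|\mu\|_2/2\big]\ge3/16$.
3. $\min_iX_\mu(i)\le-\|\mu\|_2/32$.
4. On each row, the average of the $\xi_j$ is at least $-3/\sqrt f$.

**Proof.** If four distinct field elements sum to zero, their cubes sum to $(j_1+j_2)(j_1+j_3)(j_2+j_3)\ne0$. Adjoining $0$ handles three distinct nonzero elements. So no nonempty set of at most four vectors $(j,j^3)$ with $j\neq0$ sums to zero. It follows that any four of the $\xi_j$ are independent uniform signs.

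Writing $\sigma:=\|\mu\|_2$, this gives the first claim, as well as $\mathbb EX_\mu^3=0$ and $\mathbb EX_\mu^4\le3\sigma^4$. Hence $Z:=(X_\mu-u)^2$ has $\mathbb EZ=\sigma^2+u^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge\mathbb EZ/4]\ge(3/4)^2/3$, which proves the second claim.

Taking $u=0$ gives $\mathbb E|X_\mu|\ge3\sigma/32$. As $X_\mu$ has mean zero, its negative part has mean at least $3\sigma/64$. This proves the third claim.

On the row $i=0$, all signs are $+1$. On any other row, the Weil bound (Carlitz and Uchiyama, 1957) states that
$$\Big|\sum_{j\in\mathbb F}(-1)^{\operatorname{Tr}(i_1j+i_2j^3)}\Big|\le2\sqrt f.$$
The average over $j\ne0$ is thus at least $-(2\sqrt f+1)/(f-1)\ge-3/\sqrt f$. ∎

**Proof of Lemma 3.5.** Index the $M:=f^2$ rows by $\mathbb F^2$. The *cheap* columns are $\theta(1+2\xi_j)$ for $j\ne0$, and have entries $-\theta$ and $3\theta$. The *costly* columns are all vectors in $\{-1,+1\}^M$ with mean $\theta/2$.

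Since $256$ divides $M$, the convex hull of the costly columns consists of all vectors in $[-1,1]^M$ with mean $\theta/2$. Every negated column has negative mean, and so is dominated by such a vector. By Lemma B.1, the average cheap column is at least $\theta(1-6/\sqrt f)>0$ on every row. The matrix is therefore a core.

Fix a positive run and a round $t$. Let $\mu_s$ be the vector of cheap coefficients after round $s$, and let $P_s$ be the total costly coefficient. For $s\le s'$, entrywise,
$$\big|z_{s'}-z_s-\theta(S_{s'}-S_s)-2\theta X_{\mu_{s'}-\mu_s}\big|\le2(P_{s'}-P_s).\tag{B.2}$$

*Step 1: a monotone measure of waste.* The mean of $z_t$ is $\theta S_t-\theta P_t/2$, so $D_t\ge\theta P_t/2\ge0$. By (B.2) and the third part of Lemma B.1, also $D_t\ge\theta\|\mu_t\|_2/16-2P_t$. Consequently
$$U:=1+P_t+\|\mu_t\|_2\le C(1+D_t).$$
With $q_s:=\min\{H_s\alpha_s^2,\alpha_s\}$, it now suffices to prove $\sum_{s\le t}q_s\le CU$.

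Put $K:=\kappa(4/\theta)^{\beta-1}\ln256$. Call a cheap round $s\le t$ *late* if $S_{s-1}\ge4KU/\theta$. Costly rounds contribute at most $P_t$ to the sum. Cheap rounds which are not late contribute at most $4KU/\theta+\|\mu_t\|_2$, where the second term covers the last of them. Only the late rounds remain.

*Step 2: at a late round $s$, all but a fraction $5/64$ of the entries of $z_{s-1}$ lie in an interval of length $K/H_s$.*

Let $Q$ consist of $M/16$ rows with the largest margins, and let $\tau$ be the smallest margin in $Q$. Let $W$ be the total weight of all rows, and $W_Q$ that of $Q$.

The vector equal to $-52\theta$ on $Q$ and $4\theta$ elsewhere lies in $[-1,1]^M$ and has mean $\theta/2$. Its score is thus at most that of some costly column, and hence at most that of the selected cheap column. This gives $4\theta W-56\theta W_Q\le3\theta W$, so
$$W\le56W_Q\le3.5\,Mw(\tau).$$
By Markov's inequality, fewer than $M/64$ rows have weight at least $256w(\tau)$.

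By Chebyshev's inequality and (B.2), at least three quarters of the rows have margin at least
$$\theta S_{s-1}-4\theta\|\mu_{s-1}\|_2-2P_{s-1}\ge\theta S_{s-1}-2U\ge\theta S_{s-1}/2.$$
So $\tau\ge\theta S_{s-1}/2$, while $K/H_s\le K\le\theta S_{s-1}/4$. On the interval $[\tau-K/H_s,\tau]$, it follows that $\eta\ge\kappa^{-1}(\theta/4)^{\beta-1}H_s$. Integrating gives $w(\tau-K/H_s)\ge256w(\tau)$. Thus fewer than $M/64$ rows lie below this interval, and at most $M/16$ lie above it.

*Step 3: spread must be undone by costly columns.* Let $s<s'$ be late rounds, and put $\mu:=\mu_{s'-1}-\mu_{s-1}$ and $P:=P_{s'-1}-P_{s-1}$.

Apply Step 2 at both rounds, noting $H_{s'}\ge H_s$. Outside a fraction $10/64$ of the rows, $z_{s'-1}-z_{s-1}$ is within $K/H_s$ of a constant. On the same rows, (B.2) places $2\theta X_\mu$ within $K/H_s+2P$ of a constant. Since $10/64<3/16$, the second part of Lemma B.1 yields
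$$\theta\|\mu\|_2\le K/H_s+2P.\tag{B.3}$$

*Step 4: summation.* Cut the sequence of late rounds into consecutive blocks. For a block beginning at round $s$, put $h:=H_s$ and $\sigma_0:=2K/(\theta h)$. End the block as soon as one of the following occurs:

- its squared steps sum to at least $\sigma_0^2$, in which case it is *full*;
- the next late round $s'$ has $H_{s'}>2h$;
- no late rounds remain.

A block which is not full contributes at most $2h\sigma_0^2=8K^2/(\theta^2h)$ to $\sum q_s$. The value $h\ge1$ is nondecreasing across blocks, and more than doubles from such a block to its successor. So these blocks contribute at most $C$ in total.

For a full block, let $\sigma^2\ge\sigma_0^2$ be the sum of its squared steps. Treating its last step separately, it contributes at most $2h\sigma_0^2+\sigma\le C\sigma$. Steps are nonnegative, so the change $\mu$ in the cheap coefficients over the block has $\|\mu\|_2\ge\sigma$.

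If another block follows, apply (B.3) to the two starting rounds. This gives $\theta\sigma\le\theta\sigma_0/2+2P$, and so $\sigma\le4P/\theta$. These time intervals are disjoint, so such blocks contribute at most $CP_t$ together. The last block has $\sigma\le\|\mu_t\|_2$. Altogether, $\sum_{s\le t}q_s\le CU$. ∎

**Proof of Theorem 3.4.** Take the power of two $f$ with $m^{2/5}/2<f\le m^{2/5}$, and pad the core of Lemma 3.5 by Lemma 3.3. For large $m$, this gives $r\ge cL$ and
$$1/128\le\theta-m^{-1/5}\le\gamma\le\theta.$$

In the induced run, put $V_t:=L+\sum_{s\le t}\min\{H_s\alpha_s^2,\alpha_s\}$. Consider only those $k$ in the sum with $T(2^{-k})<\infty$, since the other terms vanish. Let $t_k\le T(2^{-k})$ be the length of the induced run at time $T(2^{-k})$. The margin is then at least $\theta-2^{1-k}$. For small enough $\epsilon_0$, Lemmas 3.3 and 3.5 give
$$V_{t_k}\le C(L+D_{t_k})\le C2^{-k}S_{t_k}\le S_{t_k}/2.\tag{B.4}$$

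Call round $s$ *short* if $H_s\alpha_s\le1$, and put $p:=(1+\beta)/2$. Define
$$g_s:=\sqrt{H_s}\,\alpha_sV_s^{-p}$$
for short rounds $s\le\max_kt_k$, and $g_s:=0$ for all other $s\geq1$. Let $G_t:=\sum_{s\le t}g_s$. A short round has $H_s\alpha_s^2=V_s-V_{s-1}$, so
$$\sum_sg_s^2\le\int_L^\infty v^{-1-\beta}\,dv\le L^{-\beta}.\tag{B.5}$$

Now let $t=t_k$. The rounds up to $t$ which are not short have total step at most $V_t$. By (B.4), the short ones have total step at least $S_t/2$. A short round has $\alpha_s\le1$, and so $\sqrt{H_s}\ge S_s^{p-1}$. Therefore
$$G_t\ge V_t^{-p}\sum_{\text{short }s\le t}S_s^{p-1}\alpha_s\ge V_t^{-p}\int_0^{S_t/2}u^{p-1}\,du\ge c\,2^{kp},$$
where the last step uses (B.4) again.

The sequence $G_t$ is nondecreasing, and a sum of distinct terms $2^{k(1+\beta)}$ is at most twice its largest term. So for every $t$,
$$G_t^2\ge c\sum_{k:\ t_k\le t}2^{k(1+\beta)}.$$
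Hardy's inequality states that $\sum_{t\ge1}(G_t/t)^2\le4\sum_{s\ge1}g_s^2$ (Hardy, Littlewood and Pólya, 1934, Theorem 326). Combining it with $\sum_{t\ge t_k}t^{-2}\ge1/t_k$ and (B.5),
$$\sum_k\frac{2^{k(1+\beta)}}{T(2^{-k})}\le\sum_k2^{k(1+\beta)}\sum_{t\ge t_k}\frac1{t^2}\le C\sum_{t\ge1}\frac{G_t^2}{t^2}\le\frac C{L^\beta}.\qquad∎$$

**Proof of Theorem 3.6.** Put $R_k:=2L/\epsilon_k>1$. The hypothesis is equivalent to
$$\sum_k\frac{3^{\beta-1}R_k^{1+\beta}}{T_k}\le2L.\tag{B.6}$$
Take
$$\alpha_t:=\max\{R_k/T_k:\ R_k>S_{t-1}\},$$
and charge round $t$ to an index attaining the maximum. Such an index exists if the set is nonempty, since $\sum_kR_k/T_k<\infty$. Once the set is empty, take zero steps.

While $S_{t-1}<R_k$, every step is at least $R_k/T_k$. So $S_{T_k}\ge R_k$, and at most $T_k$ rounds are charged to $k$.

During a round charged to $k$, all margins are at most $S_t\le2R_k$. Hence $\psi'(z_i)\le h_t:=(3R_k)^{\beta-1}$. By (B.6), $h_t\alpha_t\le2L/R_k=\epsilon_k<\gamma$. Lemma A.1 then gives $e(a)\ge\gamma-h_ta>0$ throughout the round.

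Since $\psi'$ is nondecreasing and $z_i\ge\Phi$, the same lemma gives $\Phi'=y'/\psi'(\Phi)\ge e(a)$. Integrate over each round, sum, and use (B.6):
$$\min_iz_{t,i}\ge\Phi_t\ge-L+\gamma S_t-\frac12\sum_{s\le t}h_s\alpha_s^2\ge\gamma S_t-2L.$$
At $t=T_k$, the right side is at least $(\gamma-\epsilon_k)S_t>0$. The result follows from $\|\lambda_t\|_1\le S_t$. ∎

### B.3. Deferred Material from Section 3.3

**Proof of Corollary 3.7.** For large $m$, the sum in Theorem 3.4 has at least $cL$ nonnegative terms. At least half of them are therefore at most $C/L$, which gives the first inequality. The second holds because $\ln(1/\epsilon)\le L/5$. ∎

## C. Deferred Material from Section 4

**Proof of Theorem 4.1.** Use the notation of Lemma A.1. Put $\rho:=1/\beta-1>0$ and $N(y):=1+L+y_+$, where $y_+:=\max\{y,0\}$. Then
$$u_t=1+(y_{t-1})_+,\qquad\nu_t=\frac L{N(y_{t-1})}<1,\qquad\psi'(z)=(1+\psi(z)_+)^{-\rho}.$$

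*Step 1: one round.* As long as $e$ has stayed nonnegative in round $t$, the value $y$ has not decreased. Then $\psi(z_i)\ge y\ge y_{t-1}$, so $\psi'(z_i)\le u_t^{-\rho}$ for every $i$. By Lemma A.1,
$$e'\ge-u_t^{-\rho}/\beta=-\nu_t\gamma_t/\alpha_t.$$
Since $e(0)=\gamma_t$ and $\nu_t<1$, the function $e$ cannot reach zero during the round. Therefore
$$e(a)\ge\gamma_t(1-\nu_ta/\alpha_t)\quad\text{on }[0,\alpha_t],\qquad0\le y_t-y_{t-1}\le\alpha_tu_t^{-\rho}\le1.$$
In particular, $N(y)\le2N(y_{t-1})$ on $[y_{t-1},y_t]$.

Next, $\psi(z_i)=y+\ln(1/p_i)$, and the entropy of $p$ is at most $L$. Jensen's inequality gives
$$\sum_ip_i\psi'(z_i)\ge\sum_ip_i\big(1+y_++\ln(1/p_i)\big)^{-\rho}\ge N(y)^{-\rho}.$$
So $N(y)^\rho y'\ge e(a)$ by Lemma A.1. Integrating over the round,
$$\int_{y_{t-1}}^{y_t}N(y)^\rho\,dy\ge\gamma\alpha_t(1-\nu_t/2).\tag{C.1}$$

*Step 2: the margin in terms of $y_t$.* On $[y_{t-1},y_t]$, it holds that $(1-\nu_t/2)^{-1}\le1+\nu_t\le1+2L/N(y)$. Summing (C.1) over rounds thus gives
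$$\gamma S_t\le\int_{-L}^{y_t}\big(N(y)^\rho+2LN(y)^{\rho-1}\big)\,dy.$$

Suppose $y_t\ge1+L$. Then $N\le2y_t$ on the range of integration, and
$$\Phi_t=\int_0^{y_t}(1+y)^\rho\,dy\ge\beta y_t^{1+\rho}.$$
The integral over $[-L,0]$ is at most $3L(2y_t)^\rho$. Over $[0,y_t]$, the two terms satisfy
$$\int_0^{y_t}N^\rho\,dy=\int_L^{y_t+L}(1+y)^\rho\,dy\le\Phi_t+L(2y_t)^\rho,\qquad\int_0^{y_t}2LN^{\rho-1}\,dy\le\frac{2L(2y_t)^\rho}\rho.$$
Hence $\gamma S_t\le\Phi_t+CLy_t^\rho\le\Phi_t(1+CL/y_t)$, and
$$\mathcal M(A\lambda_t)\ge\frac{\Phi_t}{S_t}\ge\gamma-\frac{C\gamma L}{y_t}.\tag{C.2}$$

*Step 3: the growth of $y_t$.* By (C.1) and the choice of $\alpha_t$,
$$y_t-y_{t-1}\ge\frac{\gamma\alpha_t}{2\,(2N(y_{t-1}))^\rho}\ge c\gamma^2\,\frac L{L+u_t}\left(\frac{u_t}{L+u_t}\right)^\rho.$$
While $y_{t-1}<1+L$, the right side is at least $c\gamma^2L^{-\rho}$. As $y_0=-L$, this phase lasts at most $CL^{1+\rho}/\gamma^2=CL^{1/\beta}/\gamma^2$ rounds.

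Afterwards, the right side is at least $c\gamma^2L/y_{t-1}$, so $y_t^2$ grows by at least $c\gamma^2L$ per round. After $t'\ge1$ further rounds, (C.2) bounds the margin gap by $C\sqrt{L/t'}$. This is at most $\epsilon$ for all $t'\ge CL/\epsilon^2$. ∎
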